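# Exact Size Exponents for Abstraction Based Optimal Control with Regular Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many cells a partition of the state space needs, in the worst case, to certify the optimal cost of a discrete-time piecewise linear system within $\delta$ under a regular objective. The system has $n$ state variables, $p$ inputs and a Lipschitz cost. Every state of a polyhedral initial set is assumed to have a robust optimal control, with uniform bounds on its length and margin. For every nontrivial regular objective, the worst-case order is exactly $\delta^{-\min\{n,(p+1)\tau\}}$, where $\tau$ is a triangular rank of the Hankel matrix of the objective. If no mode has a zero input matrix, then $\tau$ is replaced by an explicit number $\kappa\in\{1,2\}$, because the controller can store the automaton state in the plant. For piecewise linear costs, convex cells attain the first exponent and exceed the second by at most two. A linear time-invariant example shows that both extra powers can be necessary. Axis-aligned boxes need order $\delta^{-n}$ in the worst case, however they are placed.

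**Index Terms.** Optimal control, Hybrid systems, Formal methods, Abstraction, Lower bounds.

## I. Introduction

Abstraction based synthesis replaces a continuous plant by a finite game whose winning strategies can be run on the plant. When the moves of the game carry weights, its value also certifies a bound on the closed-loop cost. The method is limited mainly by the number of states of the game.

Leong and Prabhakar [1] developed this method for piecewise linear systems with regular objectives. They partition the state and input spaces, build a weighted transition system, and then take its product with the automaton of the objective. They show that the value on uniform grids converges to the optimal cost when a robust optimal control exists. In their experiments a hand-chosen non-uniform grid is considerably cheaper, and they propose better gridding as future work.

This paper asks how much any choice of partition can save. The answer depends on the order of operations in [1]. The plant is partitioned before the product is taken, so a single cell may have to serve many automaton states. Each different plan that it serves can require resolving one value and $p$ input coordinates. The largest number of such plans is a combinatorial rank of the objective, and this rank enters the exponent. For example, let $p=1$ and let the task be to visit $m$ regions in any order. The worst-case exponent is then $\min\{n,2^{m+1}-2\}$. It is at most $4$ if the input acts on the state in every mode.

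### A. Related work and contributions

The main contribution is a pair of matching upper and lower bounds for every nontrivial regular objective and all $n,p\ge1$. Such a pair is proved for general piecewise linear systems, and another for systems whose input matrices are all nonzero. Both assume uniformly robust optimal controls. The lower bounds allow cells of any shape and any finite input partition. To the author's knowledge, the dependence of the exponent on the objective has not been determined before.

Convergence under refinement is known for nonlinear minimax problems [2] and for stochastic systems with finite-trace objectives [3]. Smaller abstractions have been sought through optimized grids [4], non-uniform covers [5] and local feedback [6]. Covers and local feedback lie outside the model of [1] and are not treated here. The closest lower bounds are those of Delimpaltadakis and Gleizer [7], on approximating the trajectories of autonomous systems, and of Saldi, Yüksel and Linder [8], on quantized Markov decision processes. Their rates are set by the state dimension and involve no temporal objective.

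Several ingredients are borrowed. Merging states with the same optimal value and action is studied in [9], and Hutter [10] obtains aggregations whose size does not depend on the original state space. No novelty is claimed for that idea or for the $O(\delta^{-n})$ grid bound. Triangular rank comes from communication complexity [11]. Hiding information in small changes of a control action goes back to Bismut [12] and to Sandell and Athans [13]. The potential in Section VI uses constraint tightening as in variable horizon predictive control [14], and its piecewise affine structure is familiar from parametric programming [15].

### B. Paper Outline

Sections II and III fix the notation and the model, and Section IV defines the two invariants of an objective. Section V states the results. Sections VI and VII prove the upper and lower bounds. Section VIII evaluates the exponents for common objectives, and Section IX concludes. Three technical proofs appear in the Appendix.

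## II. Notations

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Distances and the open balls $\mathcal B_\rho(x)$ refer to this norm. The all-ones vector is $\mathbf 1$.

A *polyhedron* is an intersection of finitely many open or closed half-spaces, and a *box* is a product of intervals. A grid of mesh $\mu$ on a set consists of its intersections with the half-open cubes of a tiling of side $\mu$. A cost function is *piecewise linear* if it is continuous and is affine on each of finitely many polyhedra covering its domain.

Asymptotic notation refers to $\delta\to0$. Its constants may depend on everything except $\delta$.

## III. Piecewise Linear Systems and Their Abstractions

**Definition 1.** A *piecewise linear system* consists of:

- a compact polyhedron $X\subseteq\mathbb R^n$, partitioned into finitely many polyhedra $P_i$, called *regions*;
- an initial set $X^{init}\subseteq X$, which is a finite union of polyhedra;
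- a compact box $U\subseteq\mathbb R^p$ with nonempty interior;
- dynamics $f(x,u)=A_ix+B_iu$ for $x\in P_i$;
- a labeling $L:X\to\mathcal P$ into a finite alphabet, constant on each region;
- a Lipschitz cost function $J:X\times U\to[0,\infty)$.

A step is allowed if $f(x,u)\in X$, and it costs $c(x,u)=J(f(x,u),u)$. The system is *complete* if all steps are allowed. It is *actuated* if $B_i\neq0$ for every $i$.

*a) Properties and costs.* A *regular property* $\Pi$ is a regular set of nonempty words over $\mathcal P$. A word is *accepted* if it has a prefix in $\Pi$. A *history* is a nonempty word that is not accepted.

Let the word $h$ end in $L(x)$. A finite input sequence *wins* from $(x,h)$ if its steps are allowed and the resulting states $x_1,\dots,x_j$ make $hL(x_1)\cdots L(x_j)$ accepted. Let $V(x,h)$ be the infimum of the total costs of winning sequences, and put $V(x)=V(x,L(x))$. Costs are nonnegative, so it is harmless to stop at the first accepted word. Hence $V(x)$ is the optimal cost in the sense of [1].

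When $x,u,h$ are understood, write $x'=f(x,u)$ and $h'=hL(x')$.

**Definition 2.** An input sequence from $x_0$ is *$\rho$-robust* if each ball $\mathcal B_\rho(x_t)$ along its trajectory lies in one region. Let $V_{k,\rho}(x)$ be the infimum of the costs of $\rho$-robust sequences of length at most $k$ that win from $(x,L(x))$.

The system is *uniformly robust* for $\Pi$ if there are $k$ and $\rho>0$ such that every $x\in X^{init}$ has an optimal winning sequence that is $\rho$-robust and has length at most $k$.

This is the hypothesis of [1, Theorem 6], imposed uniformly on the initial set.

*b) Abstractions.* The next definition coincides with that of [1] for complete systems.

**Definition 3.** An *abstraction* is given by finite partitions of $X$ and $U$ into cells. Each state cell has a constant label and is contained in, or disjoint from, $X^{init}$. An input cell $E$ is enabled at a state cell $S$ if $f(S\times E)\subseteq X$. In that case there is a transition $(S,E,S')$ whenever some step from $S\times E$ ends in $S'$. Its weight is the supremum of the costs of these steps. The *size* of the abstraction is the number of state cells.

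Write $[x]$ for the cell of $x$. In the abstract game, the controller chooses enabled input cells and an adversary chooses transitions. Let $\hat V(S,h)$ be the infimum of the worst-case total weight over strategies that always extend $h$ to an accepted word. It is zero if $h$ is accepted. For a history $h$, conditioning on the first move gives

$$\hat V(S,h)=\min_{E\text{ enabled}}\ \sup_{x\in S,\,u\in E}\big\{c(x,u)+\hat V([x'],h')\big\}.\tag{1}$$

Every abstract strategy can be run on the plant at no greater cost [1, Theorem 3], so

$$V(x,h)\le\hat V([x],h).\tag{2}$$

## IV. Triangular Rank of a Regular Property

The *residual* of a word $h$ is $R_h=\{w: hw\text{ is accepted}\}$. For a label $\ell$, let $\mathcal R_\ell$ be the set of nonempty residuals of histories ending in $\ell$. These sets are finite because $\Pi$ is regular.

Throughout, $\Pi$ is assumed *nontrivial*, meaning that some $\mathcal R_\ell$ is nonempty. Otherwise no input ever affects acceptance.

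**Definition 4.** Pairs $(h_1,w_1),\dots,(h_m,w_m)$ form a *triangular family* if the $h_j$ are histories with a common last letter and

$$w_j\in R_{h_j}\ \text{ for all } j,\qquad w_i\notin R_{h_j}\ \text{ for all } i<j.$$

The *triangular rank* $\tau=\tau(\Pi)$ is the largest size of such a family.

Put $\kappa=\kappa(\Pi)=2$ if some label $\ell$ satisfies $R_\ell\in\mathcal R_\ell$ and $|\mathcal R_\ell|\ge2$. Put $\kappa=1$ otherwise.

A triangular family is a triangular submatrix, with unit diagonal, of the Hankel matrix that records whether $hw$ is accepted. Its residuals are distinct, so $\tau\le\max_\ell|\mathcal R_\ell|$. The case $\kappa=2$ means that a run can return to its initial label with a different unfinished task.

**Proposition 1.** *There is a triangular family of size $\kappa$ in which one history is a single letter. There is also such a family of size one.*

*Proof.* Take a history with a nonempty residual. Its first letter is also a history with a nonempty residual, which gives a family of size one.

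If $\kappa=2$, some letter $\ell$ and some other history ending in $\ell$ have distinct nonempty residuals. Name them $h_1,h_2$ so that $R_{h_1}\not\subseteq R_{h_2}$. Choose $w_1\in R_{h_1}\setminus R_{h_2}$ and $w_2\in R_{h_2}$. ∎

## V. Size of Near-Optimal Abstractions

### A. Problem Formulation

An abstraction is *$\delta$-accurate* if $\hat V([x],L(x))\le V(x)+\delta$ for every $x\in X^{init}$.

**Problem 1.** Let $N(\delta)$ be the least size of a $\delta$-accurate abstraction of a system. Let $N_{\rm cvx}(\delta)$ be the least size when the state cells must be convex. Given $\Pi$, $n$ and $p$, find the worst-case growth of these quantities over uniformly robust systems.

**Remark 1.** The problem concerns a set of initial states. For a single initial state, the chain construction of [1, Lemma 9] uses only one neighborhood per time step, however small $\delta$ is.

### B. Solution

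Put

$$r=\min\{n,(p+1)\tau\},\qquad r_a=\min\{n,(p+1)\kappa\}.$$

**Theorem 2 (upper bounds).** *Fix a piecewise linear system, a nontrivial regular property and $k\ge1$. For all small $\delta>0$ there are abstractions of the following sizes that satisfy*

$$\hat V([x],L(x))\le V_{k,\delta}(x)+\delta\quad\text{for all }x\in X.\tag{3}$$

*(a) Size $O(\delta^{-r})$. If $J$ is piecewise linear, the cells can be polyhedra.*

*(b) Size $O(\delta^{-r_a})$, if the system is actuated.*

*(c) Size $O(\delta^{-(p+1)\kappa-2})$ with polyhedra as cells, if the system is actuated and $J$ is piecewise linear.*

*If the system is uniformly robust with constants $k,\rho$, these abstractions are $\delta$-accurate for $\delta\le\rho$.*

**Theorem 3 (lower bounds).** *Fix a nontrivial regular property and $n,p\ge1$. For each statement below, there is a complete, uniformly robust system with piecewise linear cost for which it holds.*

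*(a) $N(\delta)=\Omega(\delta^{-r})$.*

*(b) The system is actuated and $N(\delta)=\Omega(\delta^{-r_a})$.*

*(c) The system is actuated, and every $\delta$-accurate abstraction whose state cells are boxes has size $\Omega(\delta^{-n})$.*

**Theorem 4 (lower bound for convex cells).** *There is a property with $\kappa=1$ such that, for every $p\ge1$, some complete, uniformly robust, actuated system with piecewise linear cost has*

$$N(\delta)=O(\delta^{-(p+1)})\quad\text{and}\quad N_{\rm cvx}(\delta)=\Theta(\delta^{-(p+3)}).$$

*The system has dimension $p+6$ and uses the same pair $(A,B)$ in every region.*

The systems in Theorems 3 and 4 do not depend on $\delta$. Table I collects the results.

**Table I.** Worst-case exponent of $1/\delta$ for uniformly robust systems with piecewise linear cost.

| State cells | All systems | Actuated systems |
|---|---|---|
| Boxes | at least $n$ | at least $n$ |
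| Convex | $r$ | between $r_a$ and $\min\{r,\,r_a+2\}$ |
| Arbitrary | $r$ | $r_a$ |

## VI. Analysis of the Upper Bounds

This section proves Theorem 2. The proof builds a potential that decreases under slightly perturbed inputs, and then groups the states that use it in the same way.

### A. A potential with slack

Choose $\Lambda\ge1$ that bounds all $\|A_i\|+\|B_i\|$ and the Lipschitz constant of $J$. Let $\delta\le1$ and put

$$\gamma=\delta/k,\qquad \eta=\gamma/(2k\Lambda^{k+1}).$$

An *itinerary* is a sequence $\omega=(i_1,\dots,i_j)$ of region indices with $0\le j\le k$. Let $w(\omega)$ be its word of labels. A sequence of $j$ inputs is *admissible* for $(x,\omega)$ if its trajectory from $x$ satisfies

$$\mathcal B_{j\gamma}(x_t)\subseteq P_{i_t}\qquad(1\le t\le j).$$

For $a\neq0$, this ball lies in $\{z:az\le b\}$, or in $\{z:az<b\}$, exactly when

$$ax_t+j\gamma\|a\|_1\le b.\tag{4}$$

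The admissible sequences therefore form a compact polyhedron. Let $F_\omega(x)$ be $j\gamma$ plus their minimum cost, or $\infty$ if there are none. The finite values of $F_\omega$ lie in $[0,1+k\max J]$. If $j\ge1$ and $F_\omega(x)<\infty$, let $u_\omega(x)$ be the first input of the lexicographically least minimizer.

For a word $h$ ending in $L(x)$, define

$$F(x,h)=\min\{F_\omega(x):w(\omega)\in R_h\}.$$

Then $F(x,h)=0$ for accepted $h$, and

$$F(x,L(x))\le V_{k,\delta}(x)+\delta.\tag{5}$$

For a history $h$ with $F(x,h)<\infty$, let $\omega(x,h)$ be the minimizing itinerary. Ties are broken by one fixed order on itineraries. Put $u(x,h)=u_{\omega(x,h)}(x)$. These objects depend on $h$ only through $R_h$, so a residual may be written in place of $h$.

The first lemma says that the potential absorbs errors of size $\eta$. It is proved in Appendix A.

**Lemma 5.** *Let $h$ be a history with $F(x,h)<\infty$. Let $\tilde x$ lie in the region of $x$, let $u\in U$, and suppose that $\|\tilde x-x\|\le\eta$ and $\|u-u(x,h)\|\le\eta$. Then $\tilde x'=f(\tilde x,u)$ lies in the first region of $\omega(x,h)$, and*

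$$c(\tilde x,u)+F(\tilde x',hL(\tilde x'))\le F(x,h)-\gamma/2.$$

Given an abstraction, put $\Phi(S,h)=\inf_{x\in S}F(x,h)$. An enabled input cell $E$ *serves* $(S,h)$ if

$$c(x,u)+F(x',h')\le\Phi(S,h)-\gamma/4<\infty\quad\text{for all }x\in S,\ u\in E.$$

By Lemma 5 with $\tilde x=x$, the following condition is sufficient.

> (S) The function $F(\cdot,h)$ is finite on $S$ and varies there by at most $\gamma/4$. Moreover, $\|u-u(x,h)\|\le\eta$ for all $x\in S$ and $u\in E$.

Only the pairs that the controller can reach have to be served.

**Lemma 6.** *Let $\mathcal G$ be a set of pairs $(S,h)$, where $h$ is a history ending in the label of $S$. Suppose that each pair is served by an input cell $E$ such that, for all $x\in S$ and $u\in E$, either $h'$ is accepted or $([x'],h')\in\mathcal G$. Then $\hat V\le\Phi$ on $\mathcal G$.*

*Proof.* Play the serving cells until acceptance. A transition from $(S,h)$ to $(S',h')$ has weight at most $\Phi(S,h)-\Phi(S',h')-\gamma/4$. The weights and $\Phi$ are nonnegative, so every play ends. Summing along the play gives the bound. ∎

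### B. The plans needed at one state

The *type* of $x$ records its region, whether $x\in X^{init}$, and the partial map $R\mapsto\omega(x,R)$ on $\mathcal R_{L(x)}$. The number of possible types does not depend on $\delta$. The triangular rank enters through the next lemma.

**Lemma 7.** *The type of any state uses at most $\tau$ distinct itineraries.*

*Proof.* List the itineraries used at $x$ as $\omega_1,\dots,\omega_m$, in increasing order of $F_\omega(x)$ with the fixed tie-breaking. Choose histories $h_j$ ending in $L(x)$ with $\omega(x,h_j)=\omega_j$. Then $w(\omega_j)\in R_{h_j}$. For $i<j$ we have $w(\omega_i)\notin R_{h_j}$, since otherwise $h_j$ would prefer $\omega_i$. So the pairs $(h_j,w(\omega_j))$ form a triangular family. ∎

Convex cells require the following refinement, proved in Appendix B.

**Lemma 8.** *If $J$ is piecewise linear, then $X$ has a partition into $O(1)$ polyhedra with the following property. On each polyhedron the type is constant, and $F_\omega$ and $u_\omega$ are affine for every itinerary used by that type.*

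Below, a *piece* means one of these polyhedra if $J$ is piecewise linear. Otherwise it means the set of all states of one type.

### C. Storing the residual in the plant

Suppose that the system is actuated. Finitely many proper subspaces cannot cover $\mathbb R^n$, so there is a row vector $\lambda$ with $\lambda B_i\neq0$ for all $i$. Number the elements of $\bigcup_\ell\mathcal R_\ell$ by $0,\dots,q-1$, and put

$$\varepsilon=\frac{\eta\min_i\|\lambda B_i\|_1}{2q},\qquad \mu=\min\Big\{\frac\eta4,\ \frac{\varepsilon}{4\max_i\|\lambda B_i\|_1}\Big\}.$$

Both are constant multiples of $\delta$. The *color* of $x$ is $\lfloor\lambda x/\varepsilon\rfloor \bmod q$. A small change of input selects the color of the next state.

**Lemma 9.** *Let $\delta$ be small, let $h$ be a history with $F(x,h)<\infty$, and let $\ell'$ be the first label of $\omega(x,h)$. There is an input $\bar u(x,h)\in U$ within $\eta/2$ of $u(x,h)$, depending on $h$ only through $R_h$, with the following property. Unless $h\ell'$ is accepted,*

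$$\lambda f(x,\bar u(x,h))/\varepsilon\in\nu+\tfrac12+q\mathbb Z,$$

*where $\nu$ is the number of $R_{h\ell'}$.*

*Proof.* For small $\delta$, the points of $U$ within $\eta/2$ of $u(x,h)$ include a closed cube of side $\eta/2$. For $x\in P_i$, its image under $u\mapsto\lambda f(x,u)$ is a closed interval of length $\frac\eta2\|\lambda B_i\|_1\ge q\varepsilon$. This interval contains a point of the required form. The residual $R_{h\ell'}$ is nonempty and is determined by $R_h$ and $\ell'$. ∎

Call $R\in\mathcal R_{L(x)}$ *active* at $x$ if $R=R_{L(x)}$ or if the number of $R$ is the color of $x$. The first case is needed because the controller cannot choose the color of the initial state. By Definition 4, at most $\kappa$ residuals are active at any state.

**Proof of Theorem 2.** Each construction below supplies a set $\mathcal G$ for Lemma 6. This set contains $([x],L(x))$ whenever $L(x)$ is a history and $F(x,L(x))<\infty$. Inequality (3) then follows from (5). The last assertion of the theorem holds because $V_{k,\delta}=V$ on $X^{init}$ for $\delta\le\rho$.

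*The grid bound.* Take a fixed partition of $X$ into polyhedra that respects the regions and $X^{init}$, and intersect it with a grid of mesh $\eta$. Use an input grid of mesh $\eta$. Let $\mathcal G$ consist of all pairs with $\Phi(S,h)<\infty$.

For such a pair, choose $x\in S$ with $F(x,h)\le\Phi(S,h)+\gamma/4$. By Lemma 5, the input cell containing $u(x,h)$ serves the pair. Its successors have finite potential, so Lemma 6 applies. This gives $O(\delta^{-n})$ polyhedra, and it remains to obtain the other exponents.

*(a)* Keep the same input grid. Split each piece according to $\lfloor4F_\omega(x)/\gamma\rfloor$ and the input cell containing $u_\omega(x)$, for every itinerary $\omega$ used by its type. Each itinerary contributes $O(\delta^{-(p+1)})$ possibilities. By Lemma 7 there are $O(\delta^{-(p+1)\tau})$ cells. By Lemma 8 they are polyhedra when $J$ is piecewise linear.

Every pair with $\Phi(S,h)<\infty$ satisfies (S) with the input cell recorded for its itinerary. So Lemma 6 again applies to the set of all such pairs.

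*(b)* Use an input grid of mesh $\mu$. Split each piece by color. Then, for each active $R$ with $F(x,R)<\infty$, split according to $\lfloor4F(x,R)/\gamma\rfloor$ and the input cell containing $\bar u(x,R)$. This gives $O(\delta^{-(p+1)\kappa})$ cells.

Let $\mathcal G$ consist of the pairs for which $\Phi(S,h)<\infty$ and $R_h$ is active on $S$. Let $E$ be the input cell recorded for $R_h$. For $x\in S$ and $u\in E$,

$$\|u-u(x,h)\|\le\mu+\eta/2\le\eta,\qquad |\lambda f(x,u)-\lambda f(x,\bar u(x,h))|\le\varepsilon/4.$$

The first inequality gives (S), and Lemma 5 gives $L(x')=\ell'$. By the second inequality and Lemma 9, either $h'$ is accepted or the color of $x'$ is the number of $R_{h'}$. Hence Lemma 6 applies.

*(c)* Use an input grid of mesh $\mu$. Split each piece contained in $P_i$ according to the two integers $\lfloor\lambda x/\varepsilon\rfloor$ and $\lfloor8\lambda A_ix/\varepsilon\rfloor$. Then, for each active $R$ with $F(x,R)<\infty$, split according to $\lfloor4F(x,R)/\gamma\rfloor$ and the input cell containing $u(x,R)$. This gives $O(\delta^{-(p+1)\kappa-2})$ polyhedra.

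Define $\mathcal G$ as in (b). For $(S,h)\in\mathcal G$, pick $x_S\in S$ and let $E$ contain $\bar u(x_S,h)$. For $x\in S$ and $u\in E$,

$$\|u-u(x,h)\|\le2\mu+\eta/2\le\eta,\qquad |\lambda f(x,u)-\lambda f(x_S,\bar u(x_S,h))|\le\varepsilon/8+\varepsilon/4<\varepsilon/2.$$

The argument now ends as in (b). ∎

**Remark 2.** Suppose that each residual is given its own partition. Then every cell in (a) records only one itinerary, and the same proof gives $O(\delta^{-(p+1)})$ cells in total. So the factor $\tau$ in the exponent is caused by partitioning the plant before taking the product with the automaton.

## VII. Analysis of the Lower Bounds

This section proves Theorems 3 and 4. Here and in Appendix C, $u_1$ denotes the first coordinate of an input $u$.

### A. Tight states

Fix a $\delta$-accurate abstraction of size $N$ of a complete, uniformly robust system. Call $x$ *$h$-tight* if $h$ ends in $L(x)$ and

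$$\hat V([x],h)\le V(x,h)+\delta<\infty.$$

Every initial state $x$ is $L(x)$-tight. For each cell $S$ and history $h$ with $\hat V(S,h)<\infty$, fix a point $\hat u(S,h)$ of an input cell attaining the minimum in (1).

**Lemma 10.** *The function $V(\cdot,h)$ varies by at most $\delta$ over the $h$-tight points of one cell.*

*Suppose also that $x$ is $h$-tight, and that applying the inputs $\hat u$ for some steps leads from $(x,h)$ to $(\bar x,\bar h)$ at total cost $C$. Then $\bar x$ is $\bar h$-tight and $C+V(\bar x,\bar h)\le V(x,h)+\delta$.*

*Proof.* By (2), the values at the tight points of $S$ lie in $[\hat V(S,h)-\delta,\hat V(S,h)]$. The other claims follow from (1), (2) and the chain

$$C+V(\bar x,\bar h)\le C+\hat V([\bar x],\bar h)\le\hat V([x],h)\le V(x,h)+\delta\le C+V(\bar x,\bar h)+\delta.\qquad∎$$

### B. A system built from a triangular family

Fix a triangular family $(h_j,w_j)_{j=1}^m$ and a parameter $\beta\in\{0,1\}$. The following system brings all the histories $h_j$ to one cube and gives each of them a different optimal exit.

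*Graph.* Take a *hub* node, labeled by the common last letter of the $h_j$. For each $j$, add a path of $|h_j|-1$ new nodes leading into the hub, so that this path and the hub spell $h_j$. Also add a path of $|w_j|\ge1$ new nodes leading out of the hub and spelling $w_j$.

Give the hub the scale $1$. Give the other nodes $v$ distinct scales $s_v\in\{10,10^2,\dots\}$. Let $\bar s$ be the largest scale, and let $\sigma_j$ be the scale of the first node of outgoing path $j$.

*Spaces.* Put

$$K=[4,6]^n,\quad Q=[2,8]^n,\quad X=[-20\bar s,20\bar s]^n,\quad U=[0,10\bar s]^p.$$

Node $v$ has the region $s_vQ$, which carries its label. These regions are at mutual distance at least $12$. Cut the rest of $X$ into boxes with arbitrary labels. Let $X^{init}$ be the union of the cubes $s_vK$ over the nodes $v$ at which the words $h_j$ begin.

*Dynamics.* Define

$$f(x,u)=\begin{cases}u_1\mathbf 1-x&\text{on the hub region }Q,\\ (s_{v^+}/s_v)\,x+\beta u_1\mathbf 1&\text{on }s_vQ,\text{ if }v\text{ is not the hub and has a successor }v^+,\\ \beta u_1\mathbf 1&\text{elsewhere.}\end{cases}$$

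The system is complete, and it is actuated if $\beta=1$.

*Cost.* Choose linear forms $\psi_{j,l}$ on $\mathbb R^n$ for $1\le j\le m$ and $0\le l\le p$. Let $\psi_{1,0}$ be the mean of the coordinates. Let the others be coordinate functions, chosen so that the whole list contains

$$d=\min\{n,(p+1)m\}$$

independent forms. Every form is $1$-Lipschitz and takes a value between the smallest and largest coordinate of its argument. Put $M=4m+7$ and

$$g_j(y)=\big(5\sigma_j+\psi_{j,1}(y),\ \psi_{j,2}(y),\dots,\psi_{j,p}(y)\big).$$

With $y=u_1\mathbf 1-x'$, define $J=\min\{J_0,J_1,\dots,J_m\}$, where

$$J_0(x',u)=M\|u\|+M\operatorname{dist}\Big(x',\bigcup_v s_vK\Big),$$

$$J_j(x',u)=4j+|\psi_{j,0}(y)|+M\|u-g_j(y)\|+M\operatorname{dist}(y,K).$$

This cost is nonnegative and piecewise linear. For a step from a hub state $x$, the vector $y$ equals $x$.

The next lemma, proved in Appendix C, shows that cheap steps follow the graph.

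**Lemma 11.** *Consider a step of cost less than $M$ from $x\in s_vQ$.*

*(i) If $v$ is not the hub, then $v$ has a successor $v^+$, the state $x'$ lies in $s_{v^+}Q$, and $c(x,u)\ge M\|x'/s_{v^+}-x/s_v\|$.*

*(ii) If $v$ is the hub, then for some $i$ we have $x'\in\sigma_iK$, $\psi_{i,0}(x)>3$ and $c(x,u)\ge4i+\psi_{i,0}(x)+M\|u-g_i(x)\|$.*

**Proof of Theorem 3.** *Step 1: values at the hub.* Let $x\in Q$, and consider a winning sequence from $(x,h_j)$ of cost less than $4j+7\le M$. By Lemma 11 it enters some outgoing path $i$ and follows it, at most to its end. Its cost exceeds $4i+3$, so $i\le j$. For $i<j$ the word $h_jw_i$ is not accepted. Hence $i=j$. It follows that every $u\in U$ satisfies

$$c(x,u)+V(x',h_jL(x'))\ge\min\{4j+7,\ 4j+\psi_{j,0}(x)+M\|u-g_j(x)\|\}.\tag{6}$$

For $x\in K$, the input $g_j(x)$ followed by zero inputs wins at cost at most $4j+\psi_{j,0}(x)\le4j+6$. Therefore

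$$V(x,h_j)=4j+\psi_{j,0}(x)\qquad(x\in K).\tag{7}$$

*Step 2: values at the initial states.* Let $h_j$ begin at node $v$, and start from $s_vy_0$ with $y_0\in K$. Suppose that the first $|h_j|-1$ steps have total cost $C<M$. By Lemma 11(i), they produce the history $h_j$ and end at a hub point $y$ with $C\ge M\|y-y_0\|$. If $\beta=0$, then $y=y_0$. Since $\psi_{j,0}$ is $1$-Lipschitz and $M\ge2$, (6) gives

$$C+V(y,h_j)\ge\min\{4j+7,\ 4j+\psi_{j,0}(y_0)+\|y-y_0\|\}.\tag{8}$$

Zero inputs reach $y=y_0$ at no cost, so $V(s_vy_0)=4j+\psi_{j,0}(y_0)$. The optimal trajectories just described have bounded length and stay in the scaled copies of $K$. They are $2$-robust, so the system is uniformly robust.

*Step 3: what a cell must resolve.* Fix a $\delta$-accurate abstraction with $\delta\le1/2$, and let $K'=[4.5,5.5]^n$. Lemma 10 and (8) give the following.

> (T) For every $y_0\in K'$ and every $j$, some $h_j$-tight point of $K$ lies within distance $\beta\delta$ of $y_0$.

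If $y\in K$ is $h_j$-tight, then Lemma 10, (6) and (7) give $\|\hat u([y],h_j)-g_j(y)\|\le\delta$. The input here depends on $y$ only through its cell. Together with the first claim of Lemma 10, this shows that each of $\psi_{j,0},\dots,\psi_{j,p}$ varies by at most $2\delta$ over the $h_j$-tight points of $K$ in one cell.

*Step 4: counting.* Let $Z$ be the set of points of $K$ that are $h_j$-tight for all $j$ simultaneously.

For (a), take $m=\tau$ and $\beta=0$. Then (T) gives $K'\subseteq Z$.

For (b), take $\beta=1$ and the family of size $m=\kappa$ from Proposition 1. One history is a single letter, so $K\subseteq X^{init}$ and all of $K$ is tight for that history. There is at most one other history. Hence (T) shows that every point of $K'$ is within $\delta$ of $Z$.

In both cases, let $\Psi:\mathbb R^n\to\mathbb R^d$ list $d$ independent forms among the $\psi_{j,l}$. By Step 3, $N$ cubes of side $2\delta$ cover $\Psi(Z)$. So $N$ cubes of side $4\delta$ cover $\Psi(K')$, which has positive volume. Thus $N=\Omega(\delta^{-d})$, proving (a) and (b).

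For (c), take $\beta=1$ and a family of size one whose history is a single letter. Then $X^{init}=K$, and $V(x)$ is $4$ plus the mean of the coordinates of $x$ there. By Lemma 10, a box cell in $K$ has side lengths summing to at most $n\delta$. Its volume is at most $\delta^n$ by the inequality of arithmetic and geometric means. Hence $N\ge(2/\delta)^n$. ∎

### C. Convex cells in an actuated system

The construction in Theorem 2(c) resolves two extra directions, one to read the current color and one to set the next. The following example forces two extra directions for every convex partition.

**Proof of Theorem 4.** Let $\mathcal P=\{\mathsf a,\mathsf b,\mathsf o\}$ and $\Pi=\{\mathsf{aooo},\mathsf{bob}\}$. The histories with nonempty residuals are $\mathsf a,\mathsf{ao},\mathsf{aoo},\mathsf b,\mathsf{bo}$, so $\kappa=1$.

*Step 1: the system.* A state is $x=(y_1,y_2,y_3,z,\zeta)$, with $z=(z_0,\dots,z_p)$ and $\zeta=(\zeta_0,\zeta_1)$. Write $\bar z=(z_1,\dots,z_p)$. Put $X=[-20,20]\times[-2,2]^{p+5}$, $U=[0,11]^p$ and

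$$f(x,u)=(y_2+u_1,\ y_3,\ 0,\ z,\ \zeta).$$

The regions $y_1<-5$, $|y_1|\le5$ and $y_1>5$ have labels $\mathsf a$, $\mathsf o$ and $\mathsf b$. The system is complete and actuated.

Let $Y$ be the set of states whose coordinates other than $y_1$ lie in $[0,1]$. Let $X^{init}=\{x\in Y:y_1=\pm10\}$. The set $Y$ is forward invariant, and only its points are considered below. The cost is $J=\min\{J_{\mathsf o},J_{\mathsf b}\}$, where

$$J_{\mathsf o}=|z_0|+\|u-\bar z\|,\qquad J_{\mathsf b}=|\zeta_0|+|u_1-10-\zeta_1|.$$

A step into label $\mathsf o$ has $u_1\le5$, so $J_{\mathsf b}\ge5$. A step into label $\mathsf b$ has $u_1>4$, so $J_{\mathsf o}>3$. Thus a step into $\ell\in\{\mathsf o,\mathsf b\}$ costs at least $\min\{3,J_\ell\}$.

The input $u=\bar z$ costs $z_0$ and leads to $y_1\in[0,2]$. An input with $u_1=10+\zeta_1$ costs $\zeta_0$ and leads to $y_1\in[10,12]$. So the values for the five histories, in the order listed, are

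$$3z_0,\quad 2z_0,\quad z_0,\quad z_0+\zeta_0,\quad \zeta_0.$$

From the initial states they are attained by $1$-robust sequences of length at most three. Theorem 2(b) and (c) now give both upper bounds.

*Step 2: few states are tight for competing histories.* Fix a $\delta$-accurate abstraction with convex cells and $\delta<1$. At an $h$-tight point, Lemma 10 gives

$$\|\hat u-\bar z\|\le\delta\quad(h\in\{\mathsf a,\mathsf{ao},\mathsf{aoo},\mathsf b\}),\qquad |\hat u_1-10-\zeta_1|\le\delta\quad(h=\mathsf{bo}).\tag{9}$$

Combine (9) with the first claim of Lemma 10. Within one cell, the $z$-parts of the $\mathsf{ao}$-tight points lie in a cube of side $2\delta$. The same holds for the $\mathsf{aoo}$-tight points. The $\zeta$-parts of the $\mathsf{bo}$-tight points lie in a square of side $2\delta$.

Call a state *shared* if it is $\mathsf{bo}$-tight and also $\mathsf{ao}$-tight or $\mathsf{aoo}$-tight. The $(z,\zeta)$-parts of shared states are covered by $2N$ cubes of side $2\delta$ in $\mathbb R^{p+3}$. If $2N(2\delta)^{p+3}\ge1/2$, the lower bound holds.

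Otherwise, Fubini's theorem gives $\zeta\in[0,1]^2$ and a set $Z\subseteq[0,1]^{p+1}$ of measure at least $1/2$ such that no state with coordinates $(z,\zeta)$, $z\in Z$, is shared.

*Step 3: cells are thin in two directions.* Fix this $\zeta$ and some $z\in Z$. Work in the plane with these coordinates and $y_3=0$, parametrized by $(y_1,y_2)$. Put

$$G=[z_1,z_1+1]\times[0,1],\qquad H=[-\delta,\delta]\times\{0\},\qquad G^+=G+H.$$

For $(y_1,y_2)\in G$, apply $\hat u$ at the two initial states $(\mp10,\,y_1-z_1,\,y_2,\,z,\,\zeta)$. By (9) and Lemma 10, the segment $(y_1,y_2)+H$ contains both an $\mathsf{ao}$-tight point and a $\mathsf{bo}$-tight point. No point of the plane is shared. Therefore a horizontal segment in $G^+$ consisting of $\mathsf{ao}$-tight points, or of $\mathsf{aoo}$-tight points, has length at most $2\delta$.

Let the cell $S$ contain an $\mathsf{ao}$-tight point of $G^+$, and put $T=S\cap G^+$. The set $T$ is convex. All its points are $\mathsf{ao}$-tight, because $V(\cdot,\mathsf{ao})=2z_0$ is constant on $G^+$. So each horizontal section of $T$ has length at most $2\delta$.

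The input $\hat u(S,\mathsf{ao})$ sends $(y_1,y_2)\in T$ to $(y_2+\hat u_1,0)$. This point is $\mathsf{aoo}$-tight, and it lies in $G^+$ by (9). The image of $T$ is thus a horizontal segment of length at most $2\delta$. So the projection of $T$ on the $y_2$-axis also has length at most $2\delta$. Consequently $T+H$ has area at most $4\delta\cdot2\delta=8\delta^2$.

*Step 4: counting.* The sets $T+H$ cover the unit square $G$. So for every $z\in Z$, at least $1/(8\delta^2)$ cells contain an $\mathsf{ao}$-tight point with this $z$. By Step 2, a given cell is counted only for $z$ in a cube of side $2\delta$. Integrating over $Z$ gives

$$N(2\delta)^{p+1}\ge\frac1{16\delta^2}.$$

In both cases $N\ge2^{-(p+5)}\delta^{-(p+3)}$. ∎

## VIII. Examples

Let $\mathsf o$ label free space, and let $\mathsf a_1,\dots,\mathsf a_m$ label target regions, with $m\ge2$.

*a) Reach while avoiding.* For $\Pi=\mathsf o^*\mathsf a_1$, histories have only one nonempty residual. So $\tau=\kappa=1$.

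*b) Visit the targets in a given order.* The residual of a history is determined by the number $j\in\{1,\dots,m\}$ of remaining visits. Let $h_j$ end in $\mathsf o$ with $j$ visits remaining, and let $w_j$ list the last $j$ targets. This family is triangular, so $\tau=m$. The histories $\mathsf o$ and $\mathsf a_1\mathsf o$ show that $\kappa=2$.

*c) Visit the targets in any order.* The residual of a history is determined by the proper subset $I$ of targets already visited. Let $h_I$ visit exactly $I$ and end in $\mathsf o$, and let $w_I$ list the other targets. Then $w_I\in R_{h_{I'}}$ exactly when $I\subseteq I'$. Ordering the subsets by decreasing size gives $\tau=2^m-1$. Again $\kappa=2$.

*d) Move to a different target.* For $\Pi=\{\mathsf a_i\mathsf o\mathsf a_j:i\ne j\}$, the set $\mathcal R_{\mathsf o}$ has $m$ elements. The union of any two of them contains all the others, so $\tau=2$. Thus the exponent can stay bounded as the number of residuals grows. Here $R_{\mathsf o}=\emptyset$ and $|\mathcal R_{\mathsf a_i}|=1$, so $\kappa=1$.

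**Table II.** Worst-case exponents for arbitrary cells. Each entry is capped at $n$.

| Objective | All systems | Actuated systems |
|---|---|---|
| Reach while avoiding | $p+1$ | $p+1$ |
| Visit in a given order | $(p+1)m$ | $2(p+1)$ |
| Visit in any order | $(p+1)(2^m-1)$ | $2(p+1)$ |
| Move to a different target | $2(p+1)$ | $p+1$ |

## IX. Conclusion

For uniformly robust piecewise linear systems, the best partitions improve the grid exponent $n$ to exactly $\min\{n,(p+1)\tau\}$ in the worst case. For actuated systems the exact exponent is $\min\{n,(p+1)\kappa\}$, which never exceeds $2(p+1)$. Non-uniform grids of boxes cannot improve the worst-case exponent.

The results concern size rather than running time. The upper bounds use solutions of finite-horizon control problems, and their constants can grow quickly with the horizon and the objective. The lower bounds use nonconvex costs, so convex costs may permit smaller exponents. For convex cells in actuated systems, the exponent of a general objective is located only within an interval of length at most two. Theorem 4 shows that the upper end occurs, but its exact value for every objective remains open.

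## Appendix A. Proof for Lemma 5

Let $\omega(x,h)=(i_1,\dots,i_j)$, and let $x_1,\dots,x_j$ be the trajectory of the chosen minimizer. Start from $\tilde x$, apply $u$, and then apply the remaining inputs of the minimizer. Call the new states $\tilde x_t$.

The first steps use the same matrices, so $\|\tilde x_1-x_1\|\le\Lambda\eta$. If $\|\tilde x_t-x_t\|\le\Lambda^t\eta$, then this distance is at most $\gamma/2<j\gamma$. So $\tilde x_t\in P_{i_t}$, and the next steps again use the same matrices. By induction the bound holds for all $t\le j$. It also gives

$$\mathcal B_{(j-1)\gamma}(\tilde x_t)\subseteq\mathcal B_{j\gamma}(x_t)\subseteq P_{i_t}.$$

Hence the remaining inputs are admissible for $(\tilde x_1,(i_2,\dots,i_j))$, and the word of this itinerary lies in $R_{hL(\tilde x_1)}$.

Each stage cost changes by at most $\Lambda^{k+1}\eta$, so the total changes by at most $\gamma/2$. The length term in the potential falls from $j\gamma$ to $(j-1)\gamma$. Therefore

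$$c(\tilde x,u)+F(\tilde x_1,hL(\tilde x_1))\le F(x,h)+\gamma/2-\gamma.\qquad∎$$

## Appendix B. Proof for Lemma 8

Regard $\gamma\in(0,1/k]$ as an additional variable. Call a set *semilinear* if it is a finite union of polyhedra. Semilinear sets are closed under Boolean operations. By Fourier–Motzkin elimination they are also closed under projections.

Fix the region of $x$ and an itinerary. The states along the itinerary are linear in $x$ and the inputs. By (4), admissibility is a finite system of linear inequalities in $x$, $\gamma$ and the inputs. The total cost has a semilinear graph. Minimization, lexicographic selection and comparison of itineraries are expressible by quantifiers and Boolean operations. So the graphs of $(x,\gamma)\mapsto(F_\omega,u_\omega)$, where finite, and the set of pairs $(x,\gamma)$ of each type are semilinear.

A function whose graph is convex is affine on its domain. Hence $(F_\omega,u_\omega)$ is affine on the projection of each polyhedron of its graph. Take the finitely many hyperplanes describing these projections, the type sets and $X\times(0,1/k]$. Their sign patterns partition $X\times(0,1/k]$ into polyhedra with the required property. Slicing at $\gamma=\delta/k$ gives a partition of $X$ whose size is bounded independently of $\delta$. ∎

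## Appendix C. Proof for Lemma 11

Two observations hold for any pair $(x',u)$.

First, suppose that $J_i<M$ for some $i\ge1$. Then $y\in(3,7)^n$ and $|u_1-5\sigma_i-\psi_{i,1}(y)|<1$. Since $x'=u_1\mathbf 1-y$, this gives $\|x'-5\sigma_i\mathbf 1\|<5\le\sigma_i$. Hence $x'\in\sigma_iK$.

Second, suppose that $J_0<M$. Then $\|u\|<1$, and $x'$ is within distance $1$ of some cube $s_{v'}K$. Hence $x'\in s_{v'}Q$.

If $v$ is the hub, then $\|u\|<1$ would make all coordinates of $x'$ negative. So $J_0\ge M$, and the cost equals some $J_i<M$ with $i\ge1$ and $y=x$. The first observation proves (ii).

Now let $v$ be another node. If $\beta=1$, then $y$ has nonpositive coordinates. If $\beta=0$, then $x'$ is zero or lies in $s_{v^+}Q$, and $v^+$ is not the first node of an outgoing path. In both cases the first observation gives $J_i\ge M$ for all $i\ge1$. So the cost equals $J_0$, and the second observation applies.

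If $v$ had no successor, then $\|x'\|<1$, contradicting $x'\in s_{v'}Q$. So $v^+$ exists, and $x'$ is within distance $1$ of $s_{v^+}Q$. The separation of the node regions forces $v'=v^+$. Finally,

$$\|x'/s_{v^+}-x/s_v\|=\beta u_1/s_{v^+}\le\|u\|\le J_0/M,$$

which proves (i). ∎

## References

[1] Y. P. Leong and P. Prabhakar, "Abstraction-refinement based optimal control with regular objectives," arXiv:1504.02838.

[2] G. Reissig and M. Rungger, "Symbolic optimal control," *IEEE Trans. Automat. Control*, vol. 64, 2019. arXiv:1709.07333.

[3] I. Gracia and M. Lahijanian, "On the optimality of uncertain MDP abstractions," arXiv:2604.13377.

[4] A. Weber, M. Rungger, and G. Reissig, "Optimized state space grids for abstractions," arXiv:1711.01637.

[5] J. Calbert, L. N. Egidio, and R. M. Jungers, "Smart abstraction based on iterative cover and non-uniform cells," arXiv:2403.02190.

[6] L. N. Egidio, T. Alves Lima, and R. M. Jungers, "State-feedback abstractions for optimal control of piecewise-affine systems," arXiv:2204.00315.

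[7] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977.

[8] N. Saldi, S. Yüksel, and T. Linder, "Asymptotic optimality of finite approximations to Markov decision processes with Borel spaces," arXiv:1503.02244.

[9] L. Li, T. J. Walsh, and M. L. Littman, "Towards a unified theory of state abstraction for MDPs," in *Proc. Int. Symp. Artificial Intelligence and Mathematics*, 2006.

[10] M. Hutter, "Extreme state aggregation beyond MDPs," arXiv:1407.3341.

[11] L. Lovász and M. Saks, "Communication complexity and combinatorial lattice theory," *J. Comput. System Sci.*, vol. 47, 1993.

[12] J.-M. Bismut, "An example of interaction between information and control: The transparency of a game," *IEEE Trans. Automat. Control*, vol. 18, 1973.

[13] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Automat. Control*, vol. 19, 1974.

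[14] A. Richards and J. P. How, "Robust variable horizon model predictive control for vehicle maneuvering," *Int. J. Robust Nonlinear Control*, vol. 16, 2006.

[15] A. Bemporad, F. Borrelli, and M. Morari, "Model predictive control based on linear programming: The explicit solution," *IEEE Trans. Automat. Control*, vol. 47, 2002.
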